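# A strong version of Stone's theorem for monotone and homogeneous local averaging regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Stone's theorem characterizes the weak consistency of local averaging regression estimates with probability weights. We prove an almost sure counterpart for weights which are monotone (a new observation can only take weight from the old ones) and homogeneous (an asymptotic form of translation invariance). This class contains the usual kernel, nearest neighbor and cubic partitioning estimates. For each $p\ge1$, such an estimate is strongly universally consistent in $L_p$ if and only if it satisfies Stone's conditions, with the first of them taken in $L_p$ and with a maximum over the sample sizes $N,\dots,2N$ inside the expectation. For $p=1$ this condition reduces to a bound on the influence of a single observation. Within the class, weak universal consistency implies strong consistency whenever the response has a moment of order larger than $p$, but it does not imply strong universal consistency.

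**Keywords** Regression estimation · Strong universal consistency · Local averaging estimates · Stone's theorem · Maximal inequality

## 1 Introduction

Suppose that we observe independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of an $\mathbb R^d\times\mathbb R$-valued random vector $(X,Y)$. We write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. If $\mathbf EY^2<\infty$ and $Y$ is predicted by an estimate $m_n$ computed from the first $n$ observations, then the mean squared error exceeds its minimum by $\int|m_n-m|^2d\mu$.

More generally, let $1\le p<\infty$. We call $(m_n)$ **weakly universally consistent in $L_p$** if $\mathbf E\int|m_n-m|^pd\mu\to0$ whenever $\mathbf E|Y|^p<\infty$. We call it **strongly universally consistent in $L_p$** if, under the same assumption,

$$\int|m_n(x)-m(x)|^p\,\mu(dx)\to0\quad a.s.$$

A local averaging estimate has the form

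$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)\,Y_i,\qquad W_{n,i}(x)=W_{n,i}(x,X_1,\dots,X_n).\tag{1}$$

For probability weights, Stone (1977) found necessary and sufficient conditions for weak consistency in all $L_p$. The weights have to concentrate near $x$, each of them has to become small, and

$$\mathbf E\int\sum_{i=1}^nW_{n,i}(x)f(X_i)\,\mu(dx)\le c\,\mathbf Ef(X)\qquad(f\ge0).\tag{2}$$

Strong consistency has mostly been studied one estimate at a time. For bounded $Y$, see Devroye and Krzyżak (1989) and Devroye et al. (1994). The results for unbounded $Y$ involve further restrictions. Devroye et al. (1994) need $k_n/\log n\to\infty$ for the $k_n$-nearest neighbor estimate; see Györfi et al. (2026) for a recent account. Györfi (1991) modifies the partitioning estimate, and Walk (2005) modifies the kernel estimate. Walk (2002) uses the naive kernel with piecewise constant bandwidths. Zhang (1995) obtains strong $L_1$ consistency of kernel and partitioning estimates under a higher moment. More can be found in Chapter 23 of Györfi et al. (2002).

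The closest earlier work is Hansmann, Kohler and Walk (2019), who give general sufficient conditions of Stone's type. Their conditions are themselves almost sure limit relations, and the first one is a one-sided strong law for unbounded responses. They approach it through the thinning argument of Etemadi (1981) and explicit multinomial computations. Their applications are boxed kernels with bandwidths satisfying

$$\limsup_{n\to\infty}\frac{\max\{h_n,\dots,h_{2n}\}}{\min\{h_n,\dots,h_{2n}\}}<\infty,\tag{3}$$

and nested partitions whose cells split into a bounded number of parts when $n$ doubles. None of these results says what exactly has to be added to Stone's conditions in order to get almost sure convergence.

We answer this question for monotone and homogeneous weights, which are defined in Sect. 2. One has to put a maximum over $N\le n\le2N$ inside the expectation in the $L_p$ version of (2). This is necessary and sufficient for each fixed $p$, in particular for $p=2$, and no almost sure hypothesis remains (Theorem 1). Equivalently, strong universal consistency is the same as universal consistency in probability, uniformly on the blocks $\{N,\dots,2N\}$. For $p=1$ the new condition concerns only the influence of one observation, and in this form it is sufficient for all $p$ even without homogeneity (Theorem 2). Theorem 3 describes what weak universal consistency alone implies in this class.

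The criterion is easy to check, as we show for three families of estimates (Theorem 4). They include the Gaussian kernel, which was left open by Hansmann et al. (2019). Its necessity shows that (3) cannot be omitted for general boxed kernels (Theorem 5).

The main step in the proof is a concentration inequality which uses no formula for the weights (Lemma 3). A single observation can have a large influence, so bounded differences are not available. We create them by averaging over a small number of additional design points, and then use monotonicity to remove these points again.

Several ideas are borrowed. Adding independent points is known as sprinkling in random graph theory (Ajtai et al. 1982), and improving a probability bound by independent copies is as in Bollobás and Thomason (1987). The truncation which leaves at most one large term is due to Erdős (1949). The reduction to bounded $Y$ follows Györfi (1991), and the cones in Sect. 3.3 are those of Stone (1977). In other settings, Stein (1961) derived maximal inequalities from convergence, and Kuelbs and Zinn (1979) derived strong laws from weak ones.

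We use the following notation. $\|x\|$ is the Euclidean norm, $\|g\|_p$ is the norm in $L_p(\mu)$, and $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. $I_A$ is the indicator of $A$, $t_+=\max\{t,0\}$ and $0/0=0$. The letters $S,T$ denote finite multisets of points in $\mathbb R^d$. Their union $S\cup T$ counts multiplicities, and $S+t$ is the translate of $S$ by $t$. The $Y_i$ are also called labels.

Section 2 contains the results and Sect. 3 the proofs.

## 2 Main results

The usual estimates can be computed, with the smoothing parameter intended for sample size $n$, from a sample of any size. Accordingly we assume

$$W_{n,i}(x)=w_n\big(x,X_i;\{X_j:j\le n,\ j\ne i\}\big),$$

where the measurable function $w_n(x,z;S)\ge0$ is defined for all finite $S$. It is the weight given at $x$ to an observation at $z$ when the other design points are $S$.

**Definition 1** The weights are *monotone* if the following holds for all $n$ and $x$.

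(M1) $w_n(x,z;S\cup\{y\})\le w_n(x,z;S)$ for all $y,z,S$.

(M2) The total weight $\sum_{z\in S}w_n(x,z;S\setminus\{z\})$ is at most one and does not decrease when a point is added to $S$.

Condition (M1) is the regularity axiom of random choice theory (Block and Marschak 1960).

**Definition 2** The weights are *homogeneous* if for every $N$ there are $t_1,t_2,\ldots\in\mathbb R^d$ such that for all $n\le N$ and all $x,z,S,T$

$$w_n\big(x+t_k,z+t_k;(S+t_k)\cup T\big)\to w_n(x,z;S)\qquad(k\to\infty).$$

Thus a configuration can be moved away from other points without changing its weights in the limit. The following weights have both properties.

*Kernel estimates.* For $h_n>0$ and a kernel $K\ge0$ vanishing at infinity,

$$w_n(x,z;S)=\frac{K\big(\frac{x-z}{h_n}\big)}{K\big(\frac{x-z}{h_n}\big)+\sum_{y\in S}K\big(\frac{x-y}{h_n}\big)}.\tag{4}$$

*Nearest neighbor estimates.* Let $v_{n,1}\ge\dots\ge v_{n,n}\ge0$ have sum one, and put $v_{n,r}=0$ for $r>n$. Suppose that $a$ points of $S$ are closer to $x$ than $z$ is, and that $t$ points are equally close. As in Stone (1977), set

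$$w_n(x,z;S)=(v_{n,a+1}+\dots+v_{n,a+t+1})/(t+1).\tag{5}$$

*Cubic partitioning estimates.* With $A_n(x)$ the cell containing $x$,

$$w_n(x,z;S)=\frac{I_{A_n(x)}(z)}{1+|S\cap A_n(x)|}.\tag{6}$$

For (4) and (5), any sequence with $\|t_k\|\to\infty$ can be used in Definition 2. The weights (6) are monotone for arbitrary partitions. For the cells $\prod_l[k_lh_n,(k_l+1)h_n)$, Dirichlet's approximation theorem gives numbers $u_k\to\infty$ at distance less than $1/k$ from each of $h_1\mathbb Z,\dots,h_N\mathbb Z$, and we take $t_k=(u_k+1/k)(1,\dots,1)$.

We need four conditions.

(A1) There is a constant $c$ such that for every $N$ and every distribution of $(X,Y)$ with $Y\ge0$

$$\mathbf E\Big\{\max_{N\le n\le2N}\int\Big(\sum_{i=1}^nW_{n,i}(x)Y_i\Big)^p\mu(dx)\Big\}\le c\,\mathbf EY^p.$$

(A2) $\mathbf E\sum_{i=1}^nW_{n,i}(X)I_{\{\|X_i-X\|>\delta\}}\to0$ for every $\mu$ and every $\delta>0$.

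(A3) $\mathbf E\sum_{i=1}^nW_{n,i}(X)\to1$ for every $\mu$.

(A4) $\mathbf E\sum_{i=1}^nW_{n,i}(X)^2\to0$ for every $\mu$.

**Theorem 1** *Let $1\le p<\infty$ and let the weights be monotone and homogeneous. The following statements are equivalent.*

*(i) The estimate (1) is strongly universally consistent in $L_p$.*

*(ii) Whenever $\mathbf E|Y|^p<\infty$,*

$$\max_{N\le n\le2N}\int|m_n(x)-m(x)|^p\mu(dx)\to0\quad\text{in probability.}$$

*(iii) Conditions (A1)–(A4) hold.*

*If $p>1$, it is enough to require (A1) for responses of the form $Y=f(X)$.*

**Remark 1** For arbitrary weights, (ii) does not imply (i). For $2^k\le n<2^{k+1}$, $k\ge1$, apply a weakly universally consistent naive kernel estimate to the last $l_k=\lceil\log_2(k+1)\rceil$ of the first $2^k$ observations. Then (ii) holds. Now let $X$ be constant and let $Y$ be a random sign. Since $\sum_k2^{-l_k}=\infty$, almost surely $m_n(X)=1$ infinitely often, although $m=0$.

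The next condition involves neither responses nor test functions.

(B) There is a constant $c$ such that for every $\mu$, every $z\in\mathbb R^d$, every $N$ and all $0\le s\le N$

$$\mathbf E\Big\{\max_{N\le n\le2N}\int w_n(x,z;\{X_1,\dots,X_s\})\,\mu(dx)\Big\}\le\frac c{s+1}.$$

**Theorem 2** *Let the weights be monotone.*

*(a) If (B) and (A2)–(A4) hold, then the estimate is strongly universally consistent in $L_p$ for every $p\ge1$.*

*(b) If the weights are also homogeneous, then (B) and (A2)–(A4) are necessary for strong universal consistency in $L_1$. More generally, strong universal consistency in $L_p$ implies (B) with $w_n^p$ in place of $w_n$.*

**Theorem 3** *Let the weights be monotone and homogeneous, and let the estimate be weakly universally consistent in $L_p$.*

*(a) If $\mathbf E|Y|^p<\infty$, then $\|m_{2^k}-m\|_p\to0$ a.s.*

*(b) If $\mathbf E|Y|^r<\infty$ for some $r>p$, then $\|m_n-m\|_p\to0$ a.s.*

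*(c) If $p=1$ and the number of different functions among $w_N,\dots,w_{2N}$ is bounded in $N$, then the estimate is strongly universally consistent in $L_r$ for every $r\ge1$.*

We turn to applications. For kernel estimates we assume only

$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty.\tag{7}$$

**Theorem 4** *The following estimates are strongly universally consistent in $L_p$ for every $p\ge1$.*

*(a) The kernel estimate (4), if (7) holds, $K$ is log-concave and vanishes at infinity, $K\le K(0)=1$, and for some $c_0,\theta\in(0,1)$*

$$K(v)^2\ge c_0K(u)\quad\text{whenever }\|v\|\le\theta(1+\|u\|).\tag{8}$$

*(b) The nearest neighbor estimate (5), if $v_{n,1}\to0$ and $\sum_{r>\epsilon n}v_{n,r}\to0$ for every $\epsilon>0$.*

*(c) The estimate whose weights are the averages of (6) over measurable random partitions $\mathcal P_n$, independent of the data, under the following conditions. Any two of the $\mathcal P_n$ are nested. For each $x$, $\operatorname{diam}A_n(x)\to0$ in probability. For each ball, the expected number of cells of $\mathcal P_n$ meeting it is $o(n)$.*

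**Remark 2** Condition (8) holds for $e^{-\|u\|^2}$ and $e^{-\|u\|}$ with $\theta=1/2$. With a small $\theta$ it holds for every boxed kernel, that is, every bounded kernel with compact support which is bounded away from zero near the origin. So (a) also covers the naive and Epanechnikov kernels. Part (b) covers $k_n$-nearest neighbors with $k_n\to\infty$ and $k_n/n\to0$. For nonrandom partitions, (c) removes the bound on the number of subcells from Theorem 3 of Hansmann et al. (2019).

By Devroye and Wagner (1980), (7) implies weak universal consistency in every $L_p$ for every boxed kernel. The corresponding strong statement is false. In particular, Theorem 3(b) fails for $r=p$.

**Theorem 5** *Let $d\ge1$ and $K(u)=I_{[0,1]\cup[2,3]}(\|u\|)$. There are nonincreasing bandwidths satisfying (7) for which the kernel estimate is not strongly universally consistent in any $L_p$.*

## 3 Proofs

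### 3.1 Proof of Theorem 1

Throughout this subsection the weights are monotone and $p$ is fixed. Among the lemmas, only Lemma 1 uses homogeneity. We put $J_N=\{N,\dots,2N\}$. Lemmas 1–5 and their proofs are equally valid for $J_N=\{N\}$, which will be used for Theorem 3.

Consider the estimate computed by $w_n$ from finitely many observations with nonnegative labels. It has two properties.

(P1) Deleting an observation does not decrease the other weights. In particular, deleting an observation with label zero does not decrease the estimate.

(P2) If all labels, including the new one, are in $[0,b]$, then adding an observation at $z$ changes the estimate at $x$ by at most $b\,w_n(x,z;S)$. Here $S$ may be any part of the old design.

Indeed, by (M2) the old observations together lose at most the weight which the new one receives. By (M1) this weight is at most $w_n(x,z;S)$.

It is convenient to allow missing observations. A *defective law* is a measure $P$ on $\mathbb R^d\times[0,\infty)$ of mass at most one. An observation from $P$ is missing with the remaining probability, and $m_n$ is computed by $w_n$ from those of the first $n$ observations which are present. With $\mu$ the first marginal of $P$, we put

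$$F_N=\max_{n\in J_N}\|m_n\|_{L_p(\mu)},\qquad\|Y\|_p=\Big(\int y^p\,dP\Big)^{1/p}.$$

The proof passes through the following condition.

(T) For every $\alpha\in(0,1)$ there is $\Lambda(\alpha)\ge1$ such that $\mathbf P\{F_N>\Lambda(\alpha)\|Y\|_p\}\le\alpha$ for all $N$ and all defective laws.

**Lemma 1** *Let the weights be homogeneous. If $(F_N)$ is bounded in probability for each distribution with $Y\ge0$ and $\mathbf EY^p<\infty$, then (T) holds.*

*Proof* Assume that (T) fails for some $\alpha$. We first show that for all $\delta\in(0,1)$ and $L>0$ there are $N$ and a defective law $\nu$ with

$$\nu(\mathbb R^d\times[0,\infty))\le2\delta,\qquad\int y^pd\nu\le\delta,\qquad\mathbf P_\nu\{F_N>L\}>\alpha.\tag{9}$$

After scaling the labels, we find $N$ and $P$ with $\|Y\|_p^p=\delta$ and $\mathbf P\{F_N>1+L\delta^{-1/p}\}>\alpha$. Replace all labels which are at most one by zero. This lowers $F_N$ by at most one. Then delete each observation with label zero independently with probability $1-\delta$. By (P1), no value $m_n(x)$ decreases in this step. The resulting law $\nu$ has mass at most $P\{y>1\}+\delta\le2\delta$, and its first marginal is at least $\delta\mu$. This proves (9).

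Choose successively $\nu_k,N_k$ as in (9) with $L=k$ and

$$\delta=\delta_k=\alpha\,2^{-k-3}/\max\{1,N_1,\dots,N_{k-1}\}.$$

We will replace each $\nu_k$ by a translate $\tilde\nu_k$ in the $x$-variable, with first marginal $\tilde\mu_k$. For $k\le\infty$, let $P_k$ be the probability measure obtained from $\sum_{l\le k}\tilde\nu_l$ by putting the remaining mass at $(0,0)$. Set

$$G_k=\max_{n\in J_{N_k}}\|m_n\|_{L_p(\tilde\mu_k)}.$$

Suppose that $\tilde\nu_1,\dots,\tilde\nu_{k-1}$ are chosen. A sample from $P_k$ is obtained by translating a sample from $\nu_k$ and filling its missing positions with independent observations from the normalized measure $P_k-\tilde\nu_k$. The latter measure does not depend on the translation. Let the translation run through the sequence of Definition 2 for $2N_k$. All labels are nonnegative, so Fatou's lemma shows that the lower limit of $G_k$ is at least the value of $F_{N_k}$ for the sample from $\nu_k$. Hence some translation gives $\mathbf P\{G_k>k\}>\alpha$ under $P_k$, and we fix it.

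The laws of samples of size $2N_k$ from $P_k$ and from $P_\infty$ differ in total variation by at most $2N_k\sum_{l>k}2\delta_l\le\alpha/2$. Under $P_\infty$ we have $\mathbf EY^p\le\sum_k\delta_k<\infty$ and $F_{N_k}\ge G_k$. Thus $\mathbf P\{F_{N_k}>k\}\ge\alpha/2$ for all $k$, contrary to the assumption. □

In Lemmas 2–5 the pair $(X,Y)$ has an ordinary distribution. We write $\Lambda=\Lambda(1/32)$ and $c_1=32\Lambda$. The constants $C$ depend only on $p$, $\Lambda$ and the exponents under consideration. Define the influence of a point $z$ by

$$R(z;S)=\max_{n\in J_N}\|w_n(\cdot,z;S)\|_p.$$

It is at most one and is nonincreasing in $S$.

**Lemma 2** *Assume (T). For every $r\ge1$, all $z$ and all $0\le s\le N$,*

$$\mathbf E\,R(z;\{X_1,\dots,X_s\})^r\le C(s+1)^{-r/p}.$$

*Proof* Let $s\ge1$ and write $R=R(z;\{X_1,\dots,X_s\})$. Consider the defective law under which an observation equals $(z,1)$ with probability $1/(4N)$, is a point from $\mu$ with label zero with probability $s/(8N)$, and is missing otherwise. Use $X_1,X_2,\dots$ as the successive points with label zero.

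With probability at least $1/8$, exactly one of the $2N$ observations has label one and its index is at most $N$. Given this, the expected number of zero labels is at most $s/4$. So with probability at least $1/16$ there are, in addition, at most $s$ zero labels. This event is independent of $R$, and on it $F_N^p\ge sR^p/(8N)$. Since $\|Y\|_p^p=1/(4N)$, (T) gives

$$\mathbf P\{R^p>2\Lambda^p/s\}\le1/2.$$

For an integer $1\le q\le s$, apply this bound to $q$ disjoint subsamples of size $\lfloor s/q\rfloor\ge s/(2q)$. Monotonicity and independence yield

$$\mathbf P\{R^p>4q\Lambda^p/s\}\le2^{-q}.$$

For $q>s$ this holds because $R\le1$. The moment bounds follow. □

We will use two known inequalities for a bounded function $H$ of independent random variables. By the Efron–Stein inequality, $\mathbf{Var}H\le\sum_i\mathbf E(H-H_i)^2$ whenever $H_i$ does not depend on the $i$th variable. Next, let $H_i'$ be the value of $H$ after the $i$th variable is replaced by an independent copy, and let $\mathbf E'$ denote integration over that copy. By Theorem 2 of Boucheron et al. (2005), for every $r\in\mathbb N$,

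$$\mathbf E(H-\mathbf EH)_+^{2r}\le(6r)^r\,\mathbf EV^r,\qquad V=\sum_i\mathbf E'(H-H_i')_+^2.\tag{10}$$

**Lemma 3** *Assume (T) and let $q\in\mathbb N$. If $0\le Y\le b$ and $\|Y\|_p\le1/c_1$, then*

$$\mathbf P\{F_N>2\}\le C\eta^q,\qquad\text{where }\eta=bN^{-1/p}.$$

*Proof* As $F_N\le b$, we may assume $b\ge1$, and hence $\eta\ge1/N$. After enlarging $C$, we may also assume $\eta\le1$ and $N\ge24q$. Put $u=\lfloor N/(24q)\rfloor$.

Let $\mathbf z$ be a vector of $2N$ possibly missing observations with labels in $[0,b]$. For $n\in J_N$, compute the estimate by $w_n$ from the first $n$ entries of $\mathbf z$ together with the points of $S$, the latter with label zero. Let $F(\mathbf z;S)$ be the largest $L_p(\mu)$ norm of these estimates. With $S_j$ the first $j$ points of an independent sequence drawn from $\mu$, set

$$f(\mathbf z;S)=\min\{1,F(\mathbf z;S)\},\qquad g_j(\mathbf z)=\mathbf Ef(\mathbf z;S_j).$$

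By (P1), $f$ is nonincreasing in $S$, and $g_j$ is nonincreasing in $j$.

*Step 1: Decoupling.* Color the indices red or blue by fair coin tosses. Except on an event of probability at most $2e^{-N/8}\le C\eta^q$, each color occurs at least $N/4\ge6qu$ times among the first $N$ indices. Write $m_n$ as the sum of the contributions of the red and of the blue labels. In each contribution, delete all design points of the other color except the first $6qu$. By (P1) the contribution does not decrease. Therefore

$$\mathbf P\{F_N>2\}\le C\eta^q+2\,\mathbf P\{f(\mathbf Z;S_{6qu})=1\},\tag{11}$$

where $\mathbf Z$ is the sample with each observation deleted independently with probability $1/2$, and $S_{6qu}$ is independent of $\mathbf Z$.

*Step 2: Concentration in $\mathbf Z$.* Put

$$H=\frac1u\sum_{j=u}^{2u-1}g_j(\mathbf Z).$$

Apply (T) to one half of the law of $(X,Y)$. Both norms in (T) acquire the same factor $2^{-1/p}$, so $\mathbf P\{F(\mathbf Z;\emptyset)>1/32\}\le1/32$. Hence $\mathbf EH\le1/16$.

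Let $\mathbf z^{(i)}$ be $\mathbf z$ with its $i$th entry declared missing, and let $H_i$ be the value of $H$ at $\mathbf Z^{(i)}$. By (P2) and Lemma 2,

$$|H-H_i|,\ |H_i'-H_i|\ \le\ b\sup_z\mathbf ER(z;S_u)\le C\eta.\tag{12}$$

We claim that

$$\sum_i(H-H_i)_+\le1\qquad\text{and}\qquad\mathbf E'(H_i-H_i')_+\le1/u.\tag{13}$$

For the first bound, fix $\mathbf z$ and $S$ with $F=F(\mathbf z;S)>0$, and an $n$ at which the maximum is attained. Write the corresponding estimate as $\sum_i\varphi_i$, where $\varphi_i\ge0$ is the weight times the label of the $i$th entry (zero if this entry is not used). By duality there is $\psi\ge0$ of norm one in the dual of $L_p(\mu)$ such that the numbers $\beta_i=\int\psi\varphi_i\,d\mu\ge0$ have sum $F$. By (P1), $F(\mathbf z^{(i)};S)\ge F-\beta_i$. Concavity of $\min\{1,\cdot\}$ then gives

$$f(\mathbf z^{(i)};S)\ge(1-\beta_i/F)\,f(\mathbf z;S).$$

So $\sum_i(f(\mathbf z;S)-f(\mathbf z^{(i)};S))_+\le1$, and the first bound follows by averaging.

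For the second bound, note that $H_i'=H_i$ if the new $i$th entry is missing. If it is present at a point $y$, then by (P1) the new value of $f$ is at least $f(\mathbf Z^{(i)};S\cup\{y\})$. The difference $f(\mathbf Z^{(i)};S)-f(\mathbf Z^{(i)};S\cup\{y\})$ is nonnegative, and $y$ has law $\mu$. Thus

$$\mathbf E'(H_i-H_i')_+\le\frac1u\sum_{j=u}^{2u-1}\big(g_j(\mathbf Z^{(i)})-g_{j+1}(\mathbf Z^{(i)})\big)\le\frac1u.$$

From (12) and (13) we get $V\le C\eta(1+2N/u)\le C\eta$. Since $g_{2u}(\mathbf Z)\le H$, (10) yields

$$\mathbf P\{g_{2u}(\mathbf Z)>1/8\}\le C\eta^q.\tag{14}$$

*Step 3: Concentration in $S$.* Fix $\mathbf z$ with $g_{2u}(\mathbf z)\le1/8$ and omit it from the notation. Let $T$ consist of $v=\lceil u\sqrt\eta\,\rceil\le N$ further independent points from $\mu$, and put

$$G(S)=\mathbf Ef(S\cup T)\le f(S).$$

By (P2) and Lemma 2, for every $S$ and every $y$,

$$0\le G(S)-G(S\cup\{y\})\le b\,\mathbf ER(y;T)\le Cbv^{-1/p}\le C\sqrt\eta.$$

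Let $2u\le j<3u$. Then $\mathbf EG(S_j)=g_{j+v}\le1/8$, and the Efron–Stein inequality gives

$$\mathbf{Var}\,G(S_j)\le C\sqrt\eta\;j\,(g_{j+v-1}-g_{j+v}).$$

If $f(S_{3u})=1$, then $f(S_j)=1$, so that $f(S_j)-G(S_j)\ge1/2$ or $G(S_j)\ge1/2$. The inequalities of Markov and Chebyshev now show

$$\mathbf P\{f(S_{3u})=1\}\le2(g_j-g_{j+v})+C\sqrt\eta\;u\,(g_{j+v-1}-g_{j+v}).$$

Average over the $u$ values of $j$. Both sums telescope, and $1/u\le C\eta$. We obtain

$$\mathbf P\{f(S_{3u})=1\}\le2v/u+C\sqrt\eta\le C\sqrt\eta.$$

Finally, $S_{6qu}$ consists of $2q$ independent samples of size $3u$. If $f(S_{6qu})=1$, then $f$ equals one at each of them. Hence $\mathbf P\{f(S_{6qu})=1\}\le C\eta^q$. Together with (11) and (14), this proves the lemma. □

**Lemma 4** *Assume (T). If $Y\ge0$, $\lambda>0$ and $\lambda\ge c_1\|Y\|_p$, then*

$$\mathbf P\{F_N>3\lambda\}\le CN\,\mathbf E\min\Big\{1,\Big(\frac{Y^p}{N\lambda^p}\Big)^2\Big\}.$$

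*Proof* By scaling, let $\lambda=1$. Put $\gamma=N\mathbf E\min\{1,Y^{2p}/N^2\}$. We may assume $0<\gamma\le1$. Define $b$ by $b^p=N\gamma^{1/4}$. Then $N\mathbf P\{Y>b\}\le\gamma^{1/2}$. So the probability that two of $Y_1,\dots,Y_{2N}$ exceed $b$ is at most $2\gamma$.

If at most one label exceeds $b$, then by (P1)

$$F_N\le F_N^{b}+\max_{i\le2N}Y_i\,R\big(X_i;\{X_j:j\le N,\ j\ne i\}\big),$$

where $F_N^b$ is computed with the labels $Y_iI_{\{Y_i\le b\}}$. Lemma 3 with $\eta=\gamma^{1/(4p)}$ and $q=\lceil4p\rceil$ gives $\mathbf P\{F_N^b>2\}\le C\gamma$. For the second term, condition on $(X_i,Y_i)$ and use Lemma 2 with $r=2p$. The term exceeds one with probability at most $2N\mathbf E\min\{1,CY^{2p}/N^2\}\le C\gamma$. □

We say that the estimate is *consistent for bounded responses* if $\mathbf E\|m_n-m\|_1\to0$ for every distribution with bounded $Y$.

**Lemma 5** *Assume (T) and consistency for bounded responses. Then $\|m_n-m\|_p\to0$ a.s. whenever $Y$ is bounded.*

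*Proof* By linearity, let $0\le Y\le1$. Put $H=\|m_n-m\|_1$, so that $\|m_n-m\|_p^p\le H$. Define

$$a(z;S)=\int w_n(x,z;S)\,\mu(dx),\qquad Q(S)=\int a(z;S)^2\mu(dz).$$

For $i\le s\le n$, let $S_{s,i}=\{X_j:j\le s,\ j\ne i\}$ and $a_{s,i}=a(X_i;S_{s,i})$. By (P2), the quantity in (10) satisfies

$$V\le2\sum_{i=1}^na_{n,i}^2+2\sum_{i=1}^nQ(S_{n,i}).$$

Let $r=\lceil4p\rceil$. Since $\sum_ia_{s,i}\le1$, Lemma 2 with $N=n$ gives

$$\mathbf E\Big(\sum_{i=1}^sa_{s,i}^2\Big)^r\le\mathbf E\max_{i\le s}a_{s,i}^r\le Cs^{1-r/p}\le Cs^{-r/(2p)}.$$

In particular, $\mathbf EQ(S_{s,1})=s^{-1}\mathbf E\sum_ia_{s,i}^2\le Cs^{-1-1/(2p)}$.

Take $s=\lceil n/r\rceil$. Then $S_{n,i}$ contains $r$ disjoint subsamples of size $s-1$. As $Q$ is nonincreasing, $Q(S_{n,i})^r$ is at most the product of the values of $Q$ at these subsamples. Hence $\mathbf EQ(S_{n,i})^r\le Cn^{-r-r/(2p)}$.

Minkowski's inequality now gives $\mathbf EV^r\le Cn^{-r/(2p)}\le Cn^{-2}$. By (10) and the Borel–Cantelli lemma, $(H-\mathbf EH)_+\to0$ a.s. By assumption, $\mathbf EH\to0$. □

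**Lemma 6** *Assume (T) and consistency for bounded responses. Then (A1) holds and the estimate is strongly universally consistent in $L_p$.*

*Proof* For $y\ge0$ we have

$$\int_0^\infty N\min\Big\{1,\frac{y^2}{N^2t^2}\Big\}dt=2y,\qquad\sum_{k\ge0}2^k\min\Big\{1,\frac{y^2}{4^k}\Big\}\le4y.\tag{15}$$

Integrate the bound of Lemma 4 with respect to $t=\lambda^p$ over $t\ge c_1^p\mathbf EY^p$. The first relation in (15) gives (A1).

Now let $\mathbf E|Y|^p<\infty$ and $\epsilon>0$. Write $Y=Y'+Y''$, where $Y'=YI_{\{|Y|\le L\}}$ and $L$ is so large that $\|Y''\|_p\le\epsilon$. Split $m_n=m_n'+m_n''$ and $m=m'+m''$ accordingly. Apply Lemma 4 to $|Y''|$ with $\lambda=c_1\epsilon$ and $N=2^k$. By the second relation in (15), the probabilities are summable in $k$. The sets $J_{2^k}$ cover $\mathbb N$, so

$$\limsup_{n\to\infty}\|m_n''\|_p\le3c_1\epsilon\quad a.s.$$

Moreover, $\|m''\|_p\le\epsilon$, and $\|m_n'-m'\|_p\to0$ a.s. by Lemma 5. Let $\epsilon\to0$ along a sequence. □

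The next lemma is Stone's argument in the form needed here.

**Lemma 7** *Consistency for bounded responses implies (A2)–(A4). Conversely, (A1)–(A4) imply consistency for bounded responses.*

*Proof* The choice $Y=1$ gives (A3), and a random sign independent of $X$ gives (A4). For (A2), partition $\mathbb R^d$ into countably many Borel sets $A$ of diameter at most $\delta$, and take $Y=I_A(X)$. For $x\in A$, the sum in (A2) is at most $1-m_n(x)$. So its expected integral over $A$ tends to zero. This integral is bounded by $\mu(A)$, and we may sum over $A$.

Conversely, let $Y$ be bounded. Choose a bounded uniformly continuous $\bar m$ with $\|m-\bar m\|_p\le\epsilon$. Then $m_n(x)-m(x)$ equals

$$\sum_iW_{n,i}(x)\big(Y_i-m(X_i)\big)+\sum_iW_{n,i}(x)(m-\bar m)(X_i)+\Big(\sum_iW_{n,i}(x)\bar m(X_i)-\bar m(x)\Big)+(\bar m-m)(x).$$

The first term tends to zero in mean square by (A4). The third tends to zero in mean by (A2) and (A3). By (A1), the expected $L_1$ norms of the other two add up to at most $(c^{1/p}+1)\epsilon$. □

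**Lemma 8** *Let $p>1$. If (A1) holds for all responses $Y=f(X)\ge0$, then it holds in general, with a larger constant.*

*Proof* Represent $Y\ge0$, with $\mathbf EY^p<\infty$, as $\psi(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. Partition $\mathbb R^d$ into the atoms of $\mu$, taken as single points, and countably many further Borel cells of measure at most $\epsilon$. To each cell $A$ attach independent uniform variables $U_{A,1},U_{A,2},\dots$, independent of the design. If $X_i$ is the $k$th design point in $A$, put $Y_i=\psi(X_i,U_{A,k})$. This produces a sample with the correct law.

For $x\in A$, set

$$f(x)=\sup_k\frac1k\sum_{l=1}^k\psi(x,U_{A,l}).$$

The random function $f$ is independent of the design. Doob's inequality for reverse martingales gives $\mathbf E\int f^pd\mu\le(p/(p-1))^p\,\mathbf EY^p$.

Let $E$ be the event that none of the further cells contains two of $X_1,\dots,X_{2N}$. Its probability is at least $1-2N^2\epsilon$. Observations at the same atom have equal weights, so on $E$ we have $m_n\le\sum_iW_{n,i}f(X_i)$ for all $n\le2N$. Hence

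$$\mathbf E\{F_N^pI_E\}\le c\,(p/(p-1))^p\,\mathbf EY^p.$$

The variable $F_N^p\le\max_{i\le2N}Y_i^p$ is integrable, and its law does not depend on $\epsilon$. Let $\epsilon\to0$. □

*Proof of Theorem 1* Clearly (i) implies (ii). Each of (ii) and (iii) makes $(F_N)$ bounded in probability for every distribution with $Y\ge0$ and $\mathbf EY^p<\infty$. So each gives (T), by Lemma 1. Each also gives consistency for bounded responses, (ii) by dominated convergence and (iii) by Lemma 7. Lemmas 6 and 7 then yield both (i) and (iii). The last assertion is Lemma 8. □

### 3.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2* (a) Consider a defective law of mass $\tau>0$ with first marginal $\tau\mu_0$. For each $i\le2N$, fix $N-1$ indices in $\{1,\dots,N\}\setminus\{i\}$, and let $T_i$ be the design points present at these indices. By Jensen's inequality and (P1),

$$F_N^p\le\sum_{i\le2N,\ i\text{ present}}Y_i^p\;\tau\max_{N\le n\le2N}\int w_n(x,X_i;T_i)\,\mu_0(dx).$$

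The size of $T_i$ is binomial with parameters $N-1$ and $\tau$, so $\mathbf E(1+|T_i|)^{-1}\le1/(N\tau)$. Thus (B) gives $\mathbf EF_N^p\le2c\|Y\|_p^p$. This implies (T) and (A1) for every $p$. Now apply Lemmas 7 and 6.

(b) Lemma 1 gives (T). Lemma 2 with $r=p$ gives the required bound, and Lemma 7 gives (A2)–(A4). □

*Proof of Theorem 3* Take $J_N=\{N\}$. By Lemma 1, (T) holds for this choice, so Lemmas 2–5 apply. The second part of the proof of Lemma 6 gives (a).

For (b), decompose $Y=Y'+Y''$ as in that proof. Apply Lemma 3 to the labels $|Y''|I_{\{|Y|\le N^{1/r}\}}/(c_1\epsilon)$. Here $\eta=N^{1/r-1/p}/(c_1\epsilon)$, so for large $q$ the probabilities are summable over all $N$. Since $\mathbf E|Y|^r<\infty$, almost surely $\max_{i\le N}|Y_i|\le N^{1/r}$ for all large $N$. Hence $\limsup_N\|m_N''\|_p\le2c_1\epsilon$ a.s., and we conclude as before.

For (c), Lemma 2 bounds the expectation in (B) for each single $w_n$. Summing over the different functions among $w_N,\dots,w_{2N}$ gives (B). Lemma 7 gives (A2)–(A4), and Theorem 2(a) applies. □

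### 3.3 Proof of Theorem 4

**Lemma 9** *Let $\mathcal C$ be a countable family of Borel sets which is totally ordered by inclusion, and let $S=\{X_1,\dots,X_s\}$. Then, with an absolute constant $C$,*

$$\mathbf E\sup_{A\in\mathcal C}\frac{\mu(A)}{1+|S\cap A|}\le\frac C{s+1}.$$

*Proof* Let $s\ge1$. For each $k\ge0$ for which there are sets $A\in\mathcal C$ with $2^k\le s\mu(A)<2^{k+1}$, let $A_k$ be their intersection. Then $s\mu(A_k)\ge2^k$. The supremum, multiplied by $s$, is at most

$$4+\sum_k2^{k+1}I_{\{|S\cap A_k|<2^{k-1}\}}.$$

By the Chernoff bound, the $k$th event has probability at most $\exp(-2^k/8)$. □

*Proof of Theorem 4* All three families are monotone, so we check the conditions of Theorem 2(a). Put $S=\{X_1,\dots,X_s\}$.

For (a) and (b) we may take $z=0$. Let $\theta$ be as in (8) for (a), and $\theta=1/2$ for (b). Partition $\mathbb R^d$ into $\{0\}$ and finitely many Borel cones, in each of which any two unit vectors have distance at most $\theta$. Let $\Gamma$ be one of these sets. Let $U$ be the supremum of $\mu(A)/(1+|S\cap A|)$ over the intersections $A$ of $\Gamma$ with open or closed balls centered at $0$. Rational radii suffice, so $\mathbf EU\le C/(s+1)$ by Lemma 9. For every nonincreasing $\varphi\ge0$, integration over the level sets gives

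$$\int_\Gamma\varphi(\|x\|)\,\mu(dx)\le U\Big(\varphi(0)+\sum_{y\in S\cap\Gamma}\varphi(\|y\|)\Big).\tag{16}$$

If $x,y\in\Gamma$ and $0<\|y\|\le\|x\|$, then with $t=\|y\|/\|x\|$ and $v=x-y/t$,

$$x-y=(1-t)x+tv,\qquad\|v\|\le\theta\|x\|.\tag{17}$$

(a) Since $K$ is log-concave and vanishes at infinity, $K(u)\le e^{1-\beta\|u\|}$ for some $\beta>0$. We claim that for some $c_2>0$

$$K(x-y)\ge c_2\,e^{\beta\|y\|/2}K(x)\qquad(x,y\in\Gamma,\ \|y\|\le\|x\|+\theta).\tag{18}$$

We may assume $K(x)>0$ and $\Gamma\ne\{0\}$. If $\|y\|\le\|x\|$, then (17), log-concavity and (8) give

$$K(x-y)\ge K(x)^{1-t}\big(c_0K(x)\big)^{t/2}\ge(c_0/e)^{1/2}e^{\beta\|y\|/2}K(x).$$

Otherwise $\|x-y\|\le\theta(1+\|x\|)$, and (8) gives $K(x-y)\ge(c_0/e)^{1/2}e^{\beta\|x\|/2}K(x)$. This proves (18).

Fix $n$. Put $l(x)=\lfloor\|x\|/(\theta h_n)\rfloor$, let $s_l$ be the number of $y\in S\cap\Gamma$ with $l(y)=l$, and set

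$$D_l=1+\sum_{k=0}^l\rho^ks_k,\qquad\rho=e^{\beta\theta/2}>1.$$

By (18), applied to $x/h_n$ and $y/h_n$, we have $w_n(x,0;S)\le C/D_{l(x)}$ on $\Gamma$. Hence (16) yields

$$\int_\Gamma w_n(x,0;S)\,\mu(dx)\le CU\Big(1+\sum_l\frac{s_l}{D_l}\Big)\le CU\Big(1+\sum_l\rho^{-l}\Big).$$

The right-hand side does not depend on $n$, so (B) holds.

By (8), $K$ is bounded away from zero near the origin. Its exponential decay gives $\int\sup_{\|v-u\|\le1}K(v)\,du<\infty$. For bounded kernels with these two properties, (7) implies consistency for bounded responses (Devroye and Krzyżak 1989). Lemma 7 gives (A2)–(A4).

(b) For $\Gamma=\{0\}$ we have $w_n(0,0;S)\le1/(1+|S\cap\Gamma|)$, so the integral over $\Gamma$ is at most $U$. For the cones, (17) shows that each $y\in S\cap\Gamma$ with $\|y\|\le\|x\|$ is strictly closer to $x$ than $0$ is. If $k(x)$ is the number of these points, then $w_n(x,0;S)\le v_{n,1+k(x)}$. By (16), the integral over $\Gamma$ is at most $U\sum_rv_{n,r}=U$. This proves (B).

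The weights have sum one and are at most $v_{n,1}$, which gives (A3) and (A4). For $x$ in the support of $\mu$, the proportion of design points within distance $\delta$ of $x$ converges a.s. to a positive number. So the total weight of the other points tends to zero, and (A2) follows by dominated convergence.

(c) For fixed partitions, the integral of (6) with respect to $x$ is $\mu(A_n(z))/(1+|S\cap A_n(z)|)$. The sets $A_n(z)$ are totally ordered by inclusion. Lemma 9 and averaging over the partitions give (B).

Condition (A2) follows from the assumption on the diameters. Let $M_n(x)$ be the number of $X_1,\dots,X_n$ in $A_n(x)$. For fixed partitions, both $1-\sum_iW_{n,i}(x)$ and $\sum_iW_{n,i}(x)^2$ are at most $2/(1+M_n(x))$. For every ball $A$,

$$\mathbf E\frac1{1+M_n(X)}\le\mu(A^c)+\frac1n\,\mathbf E\big|\{A'\in\mathcal P_n:A'\cap A\ne\emptyset\}\big|.$$

Let first $n\to\infty$ and then $A\uparrow\mathbb R^d$. This gives (A3) and, with Jensen's inequality, (A4). □

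### 3.4 Proof of Theorem 5

Put $N_M=M4^{dM^2}$ for $M\in\mathbb N$, and $h_1=1$. Let $h_n=h_{n-1}/4$ if $N_M<n\le N_M+M$ for some $M$, and $h_n=h_{n-1}$ otherwise. For $N_M\le n\le N_{M+1}$ we have $h_n\ge4^{-M^2}$, and so $nh_n^d\ge M$. Thus (7) holds.

Fix $M$, a unit vector $e$ and $N=N_M$. For $l=1,\dots,M$, put $x_l=2h_{N+l}\,e$. Then $K(x_l/h_{N+l})=1$. The ratio $\|x_l-x_k\|/h_{N+l}$ lies in $[3/2,2)$ for $k>l$ and is at least $6$ for $k<l$. Hence $K((x_l-x_k)/h_{N+l})=0$ for all $k\ne l$.

Let $\mu$ be uniform on $x_1,\dots,x_M$, and let $S=\{X_1,\dots,X_s\}$ with $s=\lfloor\frac12M\log M\rfloor\le N$. The waiting time in the coupon collector's problem, divided by $M\log M$, tends to one in probability. So with probability tending to one, some $x_l$ does not belong to $S$. For this $l$ we have $w_{N+l}(x_l,0;S)=1$. Consequently, for every $p\ge1$,

$$(s+1)\,\mathbf E\Big\{\max_{N\le n\le2N}\int w_n(x,0;S)^p\mu(dx)\Big\}\ge(1-o(1))\frac{s+1}M\to\infty\qquad(M\to\infty).$$

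The weights are monotone and homogeneous. By Theorem 2(b), the estimate is not strongly universally consistent in $L_p$. □
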